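# The Price of an Annotation Loss in Learning with Indirect Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

When gold labels are unavailable, a classifier is usually trained by minimizing a loss on indirect annotations, and its error is bounded through the excess risk of that loss. Wang, Ning and Roth obtained the rate $m^{-1/2}$ in this way and asked whether the rate $1/m$ of direct supervision can be reached. We determine how far this method can go for finite hypothesis classes, when the labels induce separated convex families of annotation distributions and the transition depends arbitrarily on the instance. At separation degree $\gamma$ and with bounded cross-entropy, the worst-case number of samples that the best loss needs to guarantee error $\epsilon$ is
$$\frac1\epsilon\exp\Big(\Theta\big(\sqrt{\log(1/\gamma)\log(1/\epsilon)}\big)\Big),$$
up to a factor logarithmic in the size of the class. Thus the exponent $1/2$ can be improved to $1-o(1)$, but no loss comes within polylogarithmic factors of the rate $1/m$ attained by pairwise tests. The lower bound uses three labels and four annotations. It allows non-convex and unbounded losses, improper predictions, and any algorithm for minimizing the risk.

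## 1 Introduction

We study multiclass classification in which the learner observes an *annotation*, such as a noisy label or a set of candidate labels, in place of the gold label. The learner does not know the transition from labels to annotations, but knows a family of distributions that each label may induce.

Wang, Ning and Roth [1] gave a general theory for this problem. Their argument has two steps. An *identifiability* condition converts excess annotation risk into classification error, and a *complexity* condition shows that the excess annotation risk can be made small. Suppose that the induced families are $\gamma$-*separated* in KL-divergence and that the cross-entropy is at most $b$. Their Theorems 4.2 and 5.2 then guarantee error $\epsilon$ from $\tilde O(b^2d/(\gamma\epsilon)^2)$ samples, where $d$ measures the hypothesis class and the transition class together. They close by asking whether the rate can be improved toward that of realizable PAC learning.

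Any one loss may be a poor choice, and any one generalization bound may be loose. Our aim is to find the limit of the two-step argument when the loss, the algorithm and the analysis are all chosen as well as possible. Our contributions are as follows.

1. We construct a convex loss whose empirical risk minimizer needs $\epsilon^{-1-o(1)}\log(2|\mathcal H|)$ samples for every fixed signal with separated convex families. The bound does not involve the complexity of the transition class (Theorem 5.2).
2. We prove a matching lower bound for every loss (Theorem 5.7). Together these results determine the overhead of using a loss, up to a constant in its exponent (Theorem 4.2).
3. We give a superset problem with $c$ labels that is learnable from $O(\log c)$ samples, while every loss needs $\Omega(c/\log c)$ (Example 5.5).

The proofs are collected in the appendix.

## 2 Related Work

**Rates for Indirect Supervision.** Fast rates are known for bounded label noise [2] and for superset annotations of small ambiguity degree [3, 4]. In both cases there is a transition-independent loss under which the true label is best on average. Known invertible transitions also admit such a loss [5]. The signals in our lower bounds do not. Wu, Grama and Szpankowski [6] study the same model of convex families in the online setting, and obtain mistake bounds independent of the horizon from the pairwise tests of Le Cam and Birgé [7, 8]. Fast learning by testing is therefore known, and Proposition 4.3 only records a batch version for comparison. The gap between pairwise comparisons and additive scores is also classical in voting theory [9].

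**Limits and Design of Losses.** Earlier limitations of surrogate losses concern convex losses of linear predictors [10], the calibration functions of particular surrogates [11], or locally smooth and strongly convex losses [12]. Our lower bound places no such restriction on the loss. It uses the interpretation of regret as a gap in Jensen's inequality, as in [13].

Our upper bound borrows an idea of Błasiok, Gopalan, Hu, Kalai and Nakkiran [14]: if predictors can be extended by a correction step and their size is penalized, then a near-minimizer admits no useful correction. We combine this with Bregman projections [15] and the stability of entropy regularization [16]. The new ingredients are the division of the loss into stages and the recursive construction showing that the cost of these stages is unavoidable.

## 3 Preliminaries

The instance space $\mathcal X$, label space $\mathcal Y$ and annotation space $\mathcal O$ are finite. No bound depends on $|\mathcal X|$. The hypothesis class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has $N$ elements. We write $Pf$ for the expectation of $f$ under $P$, and $\|\cdot\|$ for the Euclidean norm.

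A *signal* is a collection $(\mathcal D_y)_{y\in\mathcal Y}$ of nonempty, compact, convex and pairwise disjoint sets of distributions over $\mathcal O$. These are the induced distribution families of [1]. The transition may select a different member of $\mathcal D_y$ at each instance.

For $h\in\mathcal H$, let $\mathcal P_h$ be the set of distributions $P$ of $(X,O)$ with $P(\cdot\mid x)\in\mathcal D_{h(x)}$ at every $x$ of positive probability. This set is convex. We call $P$ *admissible* if $P\in\mathcal P_{h_0}$ for some $h_0\in\mathcal H$. The *risk* of a classifier $g$ is then $R(g)=P(g(X)\ne h_0(X))$. It depends only on $P$ and $g$, because the families are disjoint. The learner receives $m\geq1$ independent samples from an unknown admissible $P$.

A signal is a *$(\gamma,b)$-signal* if $\mathrm{KL}(p\Vert q)\ge\gamma$ whenever $p,q$ lie in different families, and all its probabilities are at least $e^{-b}$. These are the separation and bounded-loss assumptions of [1]. A signal has *gap* $\kappa\in(0,1]$ if $\|p-q\|\ge\kappa$ for all such $p,q$. By Pinsker's inequality, gap $\kappa$ implies separation $\kappa^2/2$. Since $\mathrm{KL}\le\chi^2$, a $(\gamma,b)$-signal with $\gamma\le1$ has gap $\sqrt{\gamma e^{-b}}$.

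A *loss* consists of a nonempty set $\Theta$ and, for each $\theta\in\Theta$, a function $\ell_\theta:\mathcal X\times\mathcal O\to\mathbb R$ and a classifier $g_\theta:\mathcal X\to\mathcal Y$. We require only that the functions $\ell_\theta$ have a common lower bound. The *excess annotation risk* is
$$\mathcal E_P(\theta)=P\ell_\theta-\inf_{\theta'\in\Theta}P\ell_{\theta'}.$$
In [1], $\theta$ is a pair $(h,T)$ of a hypothesis and a transition, and $g_\theta=h$.

## 4 General Rates for Annotation Losses

This section formalizes what it means to learn through a loss, states the optimal sample size, and compares it with learning by tests.

**Definition 4.1 (Certification).** A loss *certifies error $\epsilon$ with $m$ samples* if there are $\Delta>0$ and a possibly randomized estimator $\hat\theta$ from $m$ samples such that, for every admissible $P$:

- **[L1]** (Identifiability) Every $\theta$ with $\mathcal E_P(\theta)\le4\Delta$ has $R(g_\theta)\le\epsilon$.
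- **[L2]** (Risk minimization) $\mathbb E\,\mathcal E_P(\hat\theta)\le\Delta$.

By Markov's inequality, $R(g_{\hat\theta})\le\epsilon$ then holds with probability at least $3/4$. The loss may depend on the signal, $\mathcal H$, $\epsilon$ and $m$.

The proof of Theorem 4.2 of [1] is a certification. Its consistency and identifiability conditions give [L1] with $4\Delta=\eta\epsilon$, where $\eta$ is the identifiability level. Integrating its tail bound on the excess annotation risk gives [L2]. Our definition also allows nonlinear calibration functions, localized analyses, regularization, and estimators other than empirical risk minimization (ERM).

The main result is the following.

**Theorem 4.2.** Fix $b\ge3$. There are absolute constants $c_0,\gamma_0>0$ and a constant $C=C(b)$ with the following property. Let $0<\epsilon\le\gamma\le\gamma_0$ and
$$\Lambda=\sqrt{\log(1/\gamma)\log(1/\epsilon)}.$$

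1. For every $(\gamma,b)$-signal and every class of size $N$, some loss certifies error $\epsilon$ by ERM with at most $\epsilon^{-1}e^{C\Lambda}\log(2N)$ samples.
2. There are a $(\gamma,b)$-signal with $|\mathcal Y|=3$ and $|\mathcal O|=4$, depending only on $\gamma$, and a class of size $N\le\epsilon^{-4}$, for which every loss needs at least $\epsilon^{-1}e^{c_0\Lambda}$ samples to certify error $\epsilon$.

The hard class has Natarajan dimension $d_{\mathcal H}\le4\log_2(1/\epsilon)$. Hence, even for one fixed signal, no choice of losses yields a general certified bound of the form $\mathrm{poly}(d_{\mathcal H},\log m)/m$. The learning problem itself has no such obstruction.

**Proposition 4.3 (Pairwise Tests, after [6, 7, 8]).** For a signal with gap $\kappa$, some learner returns $\hat h\in\mathcal H$ satisfying
$$R(\hat h)\le\frac{16\log(4N)}{\kappa^2m}$$
with probability at least $3/4$.

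**Remark 4.4 (Scope).** The lower bound concerns guarantees that pass through the expected excess annotation risk. It does not assert that every empirical minimizer classifies badly, and no such assertion can hold for all losses. Under squared loss for the indicator vector of $(x,o)$, ERM returns the empirical distribution, and $g_\theta$ could then run the tests of Proposition 4.3.

## 5 Stages and Amplification

We first construct the loss for the upper bound. We then give two tools for lower bounds and apply them to superset annotations and to a signal with three labels.

### 5.1 Learning by Stages

The building block is a loss indexed by *words* of labels. Appending the true label always improves a word that ends in a wrong label, and the loss vanishes on words that end in a chosen reference label.

**Lemma 5.1 (Correction).** Suppose the signal has gap $\kappa$. There are $B=O(\kappa^{-6})$, $B\ge1$, and functions $f_{y,w}:\mathcal O\to[-B,B]$, indexed by labels $y$ and nonempty words $w$ over $\mathcal Y$, such that:

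1. $f_{y,w}=0$ if $w$ ends in $y$.
2. For all $y'\in\mathcal Y$ and $p\in\mathcal D_{y'}$,
$$p f_{y,w}-p f_{y,wy'}\ge\mathbf 1\{w\text{ does not end in }y'\}.$$

For $g\in\mathcal H$ and a word $w=(h_1,\dots,h_j)$ over $\mathcal H$, define
$$f_{g,w}(x,o)=f_{g(x),(h_1(x),\dots,h_j(x))}(o).$$
Let $\pi(w)=(2N)^{-j}$. This is a probability distribution on nonempty words.

Fix an integer $L\ge1$, a real $k>1$ and any $g_0\in\mathcal H$. Given words $w_1,\dots,w_L$, let $g_s$ be the last letter of $w_s$ and put $F_s=f_{g_{s-1},w_s}$. A parameter is a distribution $\rho$ of $(w_1,\dots,w_L)$ with $\mathrm{KL}(\rho\Vert\pi^{\otimes L})<\infty$. Write $\rho_s$ for the law of the first $s$ words. The *staged loss* is
$$\ell_\rho(x,o)=\sum_{s=1}^L\Big[a_s\,\mathbb E_\rho F_s(x,o)+\tau_s\,\mathrm{KL}(\rho_s\Vert\pi^{\otimes s})\Big],\tag{1}$$
where
$$a_s=(2B)^{L-s},\qquad \tau_s=\frac{a_sk^{-s}}{8\log(2N)}.$$
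It is convex in $\rho$. Its classifier $g_\rho$ is the plurality vote of $g_L$ under $\rho$.

**Theorem 5.2 (Stages).** Let $0<\epsilon<1$, $L\ge1$ and $k=(10/\epsilon)^{1/L}$. The loss (1) certifies error $\epsilon$ by ERM whenever
$$m\ge2560\,B^2(2B)^L\Big(\frac{10}{\epsilon}\Big)^{1/L}\frac{\log(2N)}{\epsilon}.$$

One stage gives the rate $m^{-1/2}$ with no dependence on the transition class, and $L$ stages give $m^{-L/(L+1)}$. Each stage reduces the variance of the next, but must outweigh it by a factor $2B$. Balancing these two effects produces $\Lambda$.

### 5.2 Lower Bounds by Jensen Gaps

**Definition 5.3 (Jensen Gap).** Given a loss, let $\Psi(P)=-\inf_\theta P\ell_\theta$. This is a finite convex function of the distribution $P$. For a random distribution $P$, define
$$\operatorname{Gap}(P)=\mathbb E\Psi(P)-\Psi(\mathbb EP)=\inf_\theta\mathbb E\,\mathcal E_P(\theta).\tag{2}$$

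Condition [L1] forces a large Jensen gap when the random distributions have conflicting labels. Condition [L2] forces a small one when they share their labels, as follows.

**Proposition 5.4 (Averaging).** Suppose [L2] holds with $\Delta=1$. The following bounds hold with absolute constants.

1. If $P$ is a finitely supported random element of one set $\mathcal P_h$, then $\operatorname{Gap}(P)=O(m\log(2m))$.
2. Let $A_1,B_1,\dots,A_r,B_r$ be distributions, $P_*$ a nonnegative measure and $\mu>0$. Suppose
$$P_u=P_*+\mu\sum_{i=1}^r\big((1-u_i)A_i+u_iB_i\big)$$
is admissible for all $u\in[0,1]^r$. For $U$ uniform on $[0,1]^r$, we have $\operatorname{Gap}(P_U)=O(m\mu+\log(2r))$.

Part 2 says that averaging over many independent components costs about as much as averaging over one. Part 1 alone gives an exponential separation.

**Example 5.5 (Superset with One-Sided Ambiguity).** Let $\mathcal Y=\mathbb Z_{2r+1}\times\{\pm1\}$, so there are $c=4r+2$ labels. An annotation is a vector $o\in\{\pm1\}^{\mathbb Z_{2r+1}}$, regarded as the superset $\{(i,o_i)\}_i$. The family $\mathcal D_{(i,\sigma)}$ consists of the distributions under which $o_i=\sigma$ surely and each of $o_{i+1},\dots,o_{i+r}$ has mean zero.

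For each pair of labels, the small ambiguity condition of [3, 4] holds with degree at most $1/2$ in at least one direction. In particular, different families are at total variation distance at least $1/2$.

Take a single instance and all $c$ hypotheses. Then $O(\log c)$ samples identify the label with probability $3/4$, but every loss needs $\Omega(c/\log c)$ samples to certify any error below $1$. Thus the Euclidean gap in Theorem 5.2 cannot be replaced by a total variation gap.

### 5.3 Lower Bounds by Amplification

**Example 5.6 (Noisy Label or Abstention).** Let $\mathcal Y=\mathbb Z_3$ and $\mathcal O=\mathbb Z_3\cup\{\bot\}$, and fix an integer $J\ge5$. Listing the annotations in the order $(y,y+1,y+2,\bot)$, put
$$p_{y,t}=\frac{(1,1,1,1)}4+\frac{(1+t,\;0,\;2t,\;-1-3t)}{128J^2},\qquad \mathcal D_y=\{p_{y,t}:|t|\le4J^2\}.$$
All probabilities are at least $1/8$.

Now list the annotations as $(0,1,2,\bot)$. The vector $(3,-3,0,1)$ has norm less than $6$, and its inner product with $p_{0,t}-p_{1,t'}$ equals $6/(128J^2)$ for all $t,t'$. By cyclic symmetry, the signal has gap $1/(128J^2)$.

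In the same order, the numerators of the second term for $p_{0,0}$, $p_{1,1}$ and $p_{2,-1}$ are $(1,0,0,-1)$, $(2,2,0,-4)$ and $(0,-2,0,2)$. Hence
$$p_{y,0}=\frac13\sum_{\sigma\in\{-1,0,1\}}p_{y+\sigma,\sigma}.\tag{3}$$

**Theorem 5.7 (Amplification).** There is an absolute constant $J_0$ such that the following holds for the signal of Example 5.6 with $J\ge J_0$. Let $0<\epsilon\le1/(3J)$ and
$$L=\left\lfloor\sqrt{\log(1/(3\epsilon))/\log J}\right\rfloor.$$
There is a class of size at most $\epsilon^{-4}$ on which every loss that certifies error $\epsilon$ needs
$$m\ge\frac{(J/2)^{L/2}}{9\epsilon}.$$

Identity (3) is a *move* that randomizes a label without changing the mean annotation distribution. By [L1], it raises $\Psi$. We show that a sequence of about $J$ moves, followed by averaging within a family, has exactly the effect of one move. By Proposition 5.4, the averaging is cheap when performed on many blocks of instances together.

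A move on a large block therefore raises $\Psi$ about $J$ times more per instance than a move on a small block. Repeating this over $L$ scales gives the theorem.

## 6 Conclusion and Future Work

For separated convex families and finite classes, the two-step argument of [1] can be improved from the rate $m^{-1/2}$ to $m^{-1}e^{O(\sqrt{\log m})}$, with no dependence on the transition class. In the worst case it can be improved no further, apart from the constant in the exponent.

Several questions remain. The constants $c_0$ and $C$ do not match. The staged loss is convex but infinite-dimensional, and we do not give an efficient algorithm for minimizing it. Finally, its prior uses the finiteness of $\mathcal H$, and our hard class varies with $\epsilon$. We have not determined the best certified rate for a fixed infinite class of finite Natarajan dimension.

## Broader Impact

This work is theoretical. It suggests that, when little is known about how annotators behave, comparing candidate classifiers in pairs can give guarantees from fewer annotations than designing a better loss.

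## 7 Appendix

### 7.1 Proof of Theorem 4.2

We deduce the result from Theorems 5.2 and 5.7, which are proved below.

For part 1, take $\kappa=\sqrt{\gamma e^{-b}}$, so that $\log(2B)=O_b(\log(1/\gamma))$. Choose $L=\lceil\sqrt{\log(1/\epsilon)/\log(1/\gamma)}\rceil$. Since $\epsilon\le\gamma$, both $(L+2)\log(2B)$ and $L^{-1}\log(10/\epsilon)$ are $O_b(\Lambda)$. Theorem 5.2 gives the claim.

For part 2, take $J=\lfloor\gamma^{-1/5}\rfloor$. If $\gamma_0$ is small enough, then $J\ge J_0$, $\epsilon\le1/(3J)$, and Example 5.6 has separation at least $2^{-15}J^{-4}\ge\gamma$. Its probabilities are at least $1/8>e^{-b}$. In Theorem 5.7,
$$\frac L2\log\frac J2\ge\frac18\sqrt{\log J\,\log(1/(3\epsilon))}=\Omega(\Lambda).$$
The factor $9$ is absorbed by decreasing $c_0$ and $\gamma_0$. ∎

### 7.2 Proof of Proposition 4.3

For each unordered pair $y\ne y'$, choose closest points $q\in\mathcal D_y$ and $q'\in\mathcal D_{y'}$. With $e_o$ the point mass at $o$, define
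$$\Phi_{yy'}(o)=-\Phi_{y'y}(o)=\Big\langle\frac{q-q'}{\|q-q'\|},\,e_o-\frac{q+q'}2\Big\rangle,\qquad\Phi_{yy}=0.$$
For $y\neq y'$, the function $\Phi_{yy'}$ has mean at least $\kappa/2$ under every $p\in\mathcal D_y$, and its range has length at most $\sqrt2$. Hoeffding's lemma gives $p\,e^{-\kappa\Phi_{yy'}}\le e^{-\kappa^2/4}\le1-\kappa^2/8$.

Let $Z(h,h')=\kappa\sum_{i=1}^m\Phi_{h(x_i)h'(x_i)}(o_i)$. Then $\mathbb Ee^{-Z(h_0,h)}\le e^{-m\kappa^2R(h)/8}$. By Markov's inequality and a union bound, with probability at least $3/4$,
$$Z(h_0,h)\ge m\kappa^2R(h)/8-\log(4N)\qquad\text{for all }h\in\mathcal H.$$
Let $\hat h$ maximize $\min_{h'}Z(h,h')$. On this event,
$$-Z(h_0,\hat h)=Z(\hat h,h_0)\ge\min_{h'}Z(h_0,h')\ge-\log(4N).$$
Combining the last two displays proves the claim. ∎

### 7.3 Proof of Lemma 5.1

Fix $y$. On $\mathbb R^{\mathcal O}$ define the convex, continuously differentiable functions
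$$\varphi(p)=\|p\|^2-1+2\kappa^{-2}\operatorname{dist}(p,\mathcal D_y)^2,\qquad\psi(p)=\max\{\varphi(p),0\}^2.$$
On $\mathcal D_y$, both $\psi$ and $\nabla\psi$ vanish. On every other family, $\varphi\ge1$.

Let $\psi_q(p)=\psi(q)+\langle\nabla\psi(q),p-q\rangle$ be the tangent at $q$. We claim that
$$\psi(p)-\psi_q(p)\ge\kappa^2\quad\text{whenever $p,q$ lie in different families.}\tag{4}$$
If $q\in\mathcal D_y$, the left side is $\psi(p)\ge1$. Otherwise $\varphi(q)\ge1$. Convexity of $u\mapsto\max\{u,0\}^2$ and strong convexity of $\varphi$ then give
$$\psi(p)\ge\psi(q)+2\varphi(q)\big(\varphi(p)-\varphi(q)\big)\ge\psi_q(p)+2\varphi(q)\|p-q\|^2,$$
which proves (4).

Choose any $q_\emptyset\in\mathcal D_y$. Recursively, let $q_{wy'}$ minimize $\psi-\psi_{q_w}$ over $\mathcal D_{y'}$. Set
$$f_{y,w}(o)=-\kappa^{-2}\psi_{q_w}(e_o).$$
On the simplex, $|\varphi|$ and $\|\nabla\varphi\|$ are $O(\kappa^{-2})$, so $|f_{y,w}|=O(\kappa^{-6})$. If $w$ ends in $y$, then $q_w\in\mathcal D_y$ and $f_{y,w}=0$.

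Write $q=q_w$ and $q'=q_{wy'}$. For $p\in\mathcal D_{y'}$,
$$\psi_{q'}(p)-\psi_q(p)=\big[\psi(q')-\psi_q(q')\big]+\langle\nabla\psi(q')-\nabla\psi(q),\,p-q'\rangle.$$
The inner product is nonnegative by optimality of $q'$. The bracket is nonnegative by convexity, and is at least $\kappa^2$ by (4) if $w$ does not end in $y'$. Since $pf_{y,w}=-\kappa^{-2}\psi_{q_w}(p)$, property 2 follows. ∎

### 7.4 Proof of Theorem 5.2

Fix $P\in\mathcal P_{h_0}$. Write $\lambda=\log(2N)$ and $r_s(\rho)=\mathbb E_\rho R(g_s)$. If the word $w$ ends in $h$, Lemma 5.1 gives $|f_{g,w}(x,o)|\le B\mathbf 1\{g(x)\ne h(x)\}$, and therefore
$$Pf_{g,w}\ge Pf_{g,wh_0}+R(h)\ge R(h)-BR(g),\qquad Pf_{g,w}^2\le B^2\big(R(g)+R(h)\big).\tag{5}$$

We need two lemmas. The first gives identifiability at every stage.

**Lemma 7.1.** For every $\rho$ and $0\le s\le L$, we have $r_s(\rho)\le k^{-s}+2\mathcal E_P(\rho)$.

*Proof.* The case $s=0$ is trivial. For $s\ge1$, let $\tilde\rho$ be the law of
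$$(w_1,\dots,w_{s-1},\;w_sh_0,\;h_0,\dots,h_0).$$

First consider the linear terms of (1). The stages before $s$ are unchanged. By (5), the expectation of stage $s$ decreases by at least $a_sr_s$. The later stages become zero. Previously their total expectation was at least
$$\sum_{j>s}a_j(r_j-Br_{j-1})\ge-a_sr_s/2,$$
because $Ba_j=a_{j-1}/2$. So the linear terms decrease by at least $a_sr_s/2$.

For $j\ge s$, the map from the first $s$ old words to the first $j$ new words is injective and divides the prior probability by $(2N)^{j-s+1}$. Hence
$$\mathrm{KL}(\tilde\rho_j\Vert\pi^{\otimes j})=\mathrm{KL}(\rho_s\Vert\pi^{\otimes s})+(j-s+1)\lambda\le\mathrm{KL}(\rho_j\Vert\pi^{\otimes j})+(j-s+1)\lambda.$$
Since $\tau_{j+1}\le\tau_j/2$, the penalties increase by at most $4\lambda\tau_s=a_sk^{-s}/2$.

Thus $\mathcal E_P(\rho)\ge a_s(r_s-k^{-s})/2$. The claim follows from $a_s\ge1$. ∎

Let $\widehat R_S(\rho)$ be the average of $\ell_\rho$ over a sample $S$. It is lower semicontinuous and strictly convex. Its linear terms are bounded, and relative entropy has compact sublevel sets, so it has a unique minimizer.

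**Lemma 7.2.** If $\rho$ minimizes $\widehat R_S$, then every parameter $\rho'$ satisfies
$$\widehat R_S(\rho')-\widehat R_S(\rho)\ge\sum_s\tau_s\mathrm{KL}(\rho'_s\Vert\rho_s).$$

*Proof.* For $\rho^\alpha=(1-\alpha)\rho+\alpha\rho'$, expanding the relative entropies gives
$$(1-\alpha)\widehat R_S(\rho)+\alpha\widehat R_S(\rho')-\widehat R_S(\rho^\alpha)=\sum_s\tau_s\big[(1-\alpha)\mathrm{KL}(\rho_s\Vert\rho_s^\alpha)+\alpha\mathrm{KL}(\rho'_s\Vert\rho_s^\alpha)\big].$$
By optimality of $\rho$, the left side is at most $\alpha(\widehat R_S(\rho')-\widehat R_S(\rho))$. Drop the first term in each bracket, divide by $\alpha$, and let $\alpha\downarrow0$ using lower semicontinuity. ∎

*Proof of the theorem.* Let $S'$ be obtained from $S$ by replacing its first example $z$ with an independent example $z'$. Let $\rho,\rho'$ be the two empirical minimizers, and put
$$\Gamma=\ell_{\rho'}(z)-\ell_\rho(z)+\ell_\rho(z')-\ell_{\rho'}(z').$$
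The penalties cancel in $\Gamma$. Write $\bar{\mathcal E}=\mathbb E\,\mathcal E_P(\rho)$, which is finite because there are finitely many samples. By exchangeability and $\mathbb E\widehat R_S(\rho)\le\inf_{\theta}P\ell_\theta$,
$$\bar{\mathcal E}\le\mathbb E\big[P\ell_\rho-\widehat R_S(\rho)\big]=\tfrac12\mathbb E\Gamma.\tag{6}$$
Applying Lemma 7.2 to both samples and adding gives
$$m\sum_s\tau_s\big[\mathrm{KL}(\rho_s\Vert\rho'_s)+\mathrm{KL}(\rho'_s\Vert\rho_s)\big]\le\Gamma.\tag{7}$$

The assumption on $m$ reads $m\ge256B^2\lambda(2B)^Lk^{L+1}$. Put $\beta_s=2a_s/(m\tau_s)=16\lambda k^s/m$, so that $\beta_sB\le1$. The variational formula for relative entropy, together with $e^v\le1+v+v^2$ for $|v|\le1$, gives
$$\mathbb E_{\rho'}F_s(z)-\mathbb E_\rho F_s(z)\le\beta_s^{-1}\mathrm{KL}(\rho_s\Vert\rho_s')+\beta_s\mathbb E_{\rho'}F_s(z)^2.$$
Add the symmetric inequality for $z'$, multiply by $a_s$, and sum over $s$. By (7), the entropy terms total at most $\Gamma/2$. Therefore
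$$\tfrac12\Gamma\le\sum_sa_s\beta_s\big[\mathbb E_{\rho'}F_s(z)^2+\mathbb E_\rho F_s(z')^2\big].$$

Now $z$ is independent of $\rho'$, and $z'$ is independent of $\rho$. Take expectations and use (5), (6), Lemma 7.1 and $\sum_sa_s\le(2B)^L$:
$$\begin{aligned}\bar{\mathcal E}&\le2B^2\sum_sa_s\beta_s\big(k^{1-s}+k^{-s}+4\bar{\mathcal E}\big)\\&\le\frac{32B^2\lambda(2B)^L}m\big(2k+4k^L\bar{\mathcal E}\big)\le\frac{k^{-L}}4+\frac{\bar{\mathcal E}}2.\end{aligned}$$
This proves [L2] with $\Delta=k^{-L}/2$.

If any parameter $\rho$ has $\mathcal E_P(\rho)\le4\Delta$, Lemma 7.1 gives $r_L(\rho)\le5k^{-L}$. The plurality vote errs only where at least half of the votes are wrong. So $R(g_\rho)\le10k^{-L}=\epsilon$, which is [L1]. ∎

### 7.5 Proof of Proposition 5.4

*Part 1.* Let $\bar P=\mathbb EP$ and $P_\alpha=(1-\alpha)\bar P+\alpha P\in\mathcal P_h$. Put $\phi(\alpha)=\operatorname{Gap}(P_\alpha)$, so $\phi(0)=0$. Define
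$$G=\lceil5\sqrt m\rceil,\qquad\vartheta=\frac\pi{2G},\qquad\alpha_j=\sin^2(j\vartheta)\quad(0\le j\le G).$$
Then $m\vartheta^2\le1/10$. Let $d_j=\alpha_j-\alpha_{j-1}$, and let $v_j=(\phi(\alpha_j)-\phi(\alpha_{j-1}))/d_j$ be the slopes of $\phi$ on this grid.

For the first slope, note that
$$P_{\alpha_1}^{\otimes m}\ge(1-\alpha_1)^m\bar P^{\otimes m}\ge\tfrac12\bar P^{\otimes m}.$$
By [L2], the estimator has expected excess risk at most $2$ for $P_{\alpha_1}$ even when it is run on a sample from $\bar P$. That sample is independent of $P$. So (2) gives $\phi(\alpha_1)\le2$, that is, $v_1\le2/d_1$.

Next fix $P$ and $1\le j<G$. The Hellinger affinity of $P_{\alpha_{j-1}}$ and $P_{\alpha_{j+1}}$ is at least that of their mixing weights, which is $\cos2\vartheta$. We use Le Cam's inequality $\sum\min(p,q)\ge\frac12(\sum\sqrt{pq})^2$ [17, Lemma 2.3]. It shows that their $m$-fold products have a common part of mass at least
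$$\tfrac12\cos^{2m}(2\vartheta)\ge\tfrac12(1-4m\vartheta^2)\ge\tfrac14.$$
Restricting [L2] to this common part, we find a $\theta$ whose two excess risks sum to at most $8$.

By (2), every random choice between these two distributions has Jensen gap at most $8$. Use the choice with mean $P_{\alpha_j}$ and average over $P$:
$$\frac{d_jd_{j+1}}{d_j+d_{j+1}}(v_{j+1}-v_j)\le8.$$
Hence $\phi(1)\le\max_jv_j\le16\sum_j1/d_j$. Finally,
$$d_j=\sin\vartheta\,\sin((2j-1)\vartheta)\ge G^{-2}\min\{2j-1,\,2G-2j+1\}.$$
So $\phi(1)=O(G^2\log G)=O(m\log(2m))$.

*Part 2.* Reveal to the estimator which of $P_*,A_i,B_i$ generated each example. Let $n_i$ count the examples from $A_i$ or $B_i$. These counts are independent of $U$, and $\mathbb E2^{n_i}\le e^{m\mu}$. With probability at least $1/2$, therefore,
$$\max_in_i\le K:=2m\mu+\log_2(2r).$$
Condition on any such counts. The posterior means $\hat U_i$ are independent, and $\hat U_i$ is uniform on $\{1,\dots,n_i+1\}/(n_i+2)$.

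Add to each $\hat U_i$ independent centered uniform noise of width $1/(n_i+2)$. The result is uniform on an interval centered at $1/2$, of length
$$1-\frac1{n_i+2}\le\alpha:=1-\frac1{K+2}.$$
Adding centered noise cannot decrease the expectation of a convex function, and neither can enlarging the scale of an independent centered coordinate. Since $u\mapsto P_u$ is affine,
$$\mathbb E\Psi(P_{\hat U})\le\mathbb E\Psi\big(\alpha P_U+(1-\alpha)\mathbb EP_U\big)\le\alpha\,\mathbb E\Psi(P_U)+(1-\alpha)\Psi(\mathbb EP_U).$$
Apply (2) conditionally on the revealed data. Given these counts, the expected excess risk is at least
$$\mathbb E\Psi(P_U)-\mathbb E\Psi(P_{\hat U})\ge\operatorname{Gap}(P_U)/(K+2).$$
Condition [L2] now gives $\operatorname{Gap}(P_U)\le2(K+2)$. ∎

### 7.6 Proof of Example 5.5

Suppose the label is $(i,\sigma)$. With probability at least $1-r2^{1-m}$, none of the coordinates $i+1,\dots,i+r$ is constant on the sample. Any other constant coordinate then has $i$ among its next $r$ coordinates. Thus $i$ is the unique constant coordinate followed by $r$ nonconstant ones, and $\lceil\log_2r\rceil+3$ samples suffice.

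For the lower bound, rescale the loss so that $\Delta=1$. Choose a uniform index $i$ and independent uniform signs $\sigma_0,\dots,\sigma_r$. For $0\le j\le r$, let $P_j$ be the uniform distribution conditioned on $o_i=\sigma_0,\dots,o_{i+j}=\sigma_j$. It is admissible with label $(i+j,\sigma_j)$.

Given the past, $P_j$ takes two equally likely values with different labels and mean $P_{j-1}$. Every $\theta$ is wrong for at least one of them. By [L1] and (2), each step raises $\mathbb E\Psi$ by at least $2$, so $\mathbb E\Psi(P_r)\ge\mathbb E\Psi(P_0)+2r$.

Given only the final label, the mean of $P_r$ is the uniform distribution conditioned on that one coordinate. This mean has the same law as $P_0$. Proposition 5.4(1) gives $2r=O(m\log(2m))$, and so $m=\Omega(c/\log c)$. ∎

### 7.7 Proof of Theorem 5.7

**The class.** Put
$$k=\lfloor(3\epsilon)^{-1/L}\rfloor,\qquad n=k^L,\qquad u=(J/2)^{L/2},\qquad M=3J.$$
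The definition of $L$ gives $k\ge J^L$ and $\log n\le4L^2\log J$. Since $(1+1/k)^L\le e$, we also have $1/(9\epsilon)\le n\le1/(3\epsilon)$.

Let $Q_s=3(MJk)^s$ and $Q=Q_L+1$. Define
$$\mathcal X=[n]\times\mathbb Z_3^Q,\qquad\mathcal H=\{(i,x)\mapsto x_q+a:\ q\in[Q],\ a\in\mathbb Z_3\}.$$
As $(MJ)^L\le J^{3L}\le n^3$, the class has size $3Q\le12n^4\le\epsilon^{-4}$.

We call $i\in[n]$ a *cell*. The *blocks of level $s$* are the consecutive groups of $k^s$ cells.

Suppose that a loss certifies error $\epsilon$ with $m\le un$ samples, and rescale it so that $\Delta=1$. It suffices to reach a contradiction.

**Records.** A *labeling* is a vector $Y\in\mathbb Z_3^n$. A *record* $W$ is a multiset of at most $Q$ labelings, and $+$ denotes the union of multisets. A *placement* of $W$ assigns distinct coordinates $q\in[Q]$ to its members, together with a shift $a\in\mathbb Z_3$ for each member.

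A placement, a labeling $Y$ and a vector $t\in[-4J^2,4J^2]^n$ define a distribution as follows.

- Draw a uniform cell $i$.
- For each member $Y'$ of $W$, with coordinate $q$ and shift $a$, set $x_q=Y'(i)-a$.
- Draw the other coordinates of $x$ independently and uniformly.
- Independently of those coordinates, draw the annotation from $p_{Y(i),t(i)}$.

If $Y\in W$, this distribution is admissible, since the coordinate and shift of $Y$ give a hypothesis equal to $Y(i)$ on its support.

Let $V(W;Y,t)$ be the mean value of $\Psi$ at this distribution over a uniformly random placement. It has two properties.

- **Convexity.** $V$ is convex in $t$, since the distribution is affine in $t$.
- **Monotonicity.** Enlarging $W$ cannot decrease $V$. Averaging over the shift of a new member makes its coordinate uniform in every cell, which recovers the old distribution. Jensen's inequality then applies.

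The following lemma constructs the amplified move. Vectors indexed by a set of cells are extended by zero, and labelings are added modulo $3$.

**Lemma 7.3.** There is an absolute constant $C_1$ with the following property. Define $b_0=0$ and $b_{s+1}=kJb_s+C_1uk^s$. Let $I$ be a subset of a block of level $s\le L$, and let $Y$ be a labeling. Then there is a random pair $(\sigma,W')$, called a *level-$s$ move*, such that:

1. $\sigma$ is uniform on $\{-1,0,1\}^I$.
2. $W'$ is a record of size at most $Q_s$ that contains $Y+\sigma$.
3. For every record $W$ with $|W|+Q_s\le Q$ and every $t\in[-4J^2,4J^2]^n$ vanishing on $I$,
$$\mathbb E\,V(W+W';Y+\sigma,t+\sigma)\ge V(W;Y,t)+2(J/2)^s|I|-b_s.\tag{8}$$

The law of the move does not depend on $W$ or $t$.

*Proof.* We use induction on $s$.

*Level zero.* If $I$ is empty, take $W'=\{Y\}$ and use monotonicity. If $I=\{i\}$, let $\sigma$ be uniform and let $W'$ consist of the three possible labelings $Y+\sigma$.

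Fix a placement of $W+W'$. The three distributions given by $(Y+\sigma,t+\sigma)$ are admissible and have the same instance marginal. By (3), their mean is the distribution given by $(Y,t)$.

A classifier can predict at most one label on more than half of the mass of cell $i$. So under at least two of the three distributions, its error is at least $1/(2n)>\epsilon$. By [L1] and (2), the Jensen gap is at least $8/3$. Averaging over placements and using monotonicity proves (8).

Now assume the lemma at level $s<L$. We construct a move of level $s+1$ in four steps.

*Step 1: Repeating moves.* Let $I'$ be a subset of a level-$s$ block, with parameter $t=0$ on $I'$. An *excursion* from the labeling $Y$ has $J$ phases. Initially every cell of $I'$ is active. In each phase:

- Apply a fresh level-$s$ move to the active cells and the current labeling. Each active cell receives a sign in $\{-1,0,1\}$, which is added to its label and becomes its parameter.
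- Every cell of $I'$ tosses an independent coin with heads probability $1/J$. An active cell with heads multiplies its parameter by $J$ and becomes inactive. An active cell with tails resets its parameter to zero. Inactive cells do nothing.

The second operation preserves the conditional mean of the parameters, so by convexity it cannot decrease $\mathbb EV$. The expected total size of the $J$ active sets is
$$J\big(1-(1-1/J)^J\big)|I'|\ge J|I'|/2.$$

Let $\sigma\in\{-1,0,1\}^{I'}$ be the total change of labels modulo $3$. Let $v$ be the final parameters, and let $W''$ be the union of the $J$ records. Then $Y+\sigma\in W''$ and $|W''|\le JQ_s$. Applying (8) in each phase, conditionally on the past, gives
$$\mathbb E\,V(W+W'';Y+\sigma,t+v)\ge V(W;Y,t)+2(J/2)^{s+1}|I'|-Jb_s\tag{9}$$
whenever $|W|+JQ_s\le Q$.

*Step 2: Coupling excursions.* The signs and coins of different cells are independent, because each move has uniform signs conditionally on the past. Consider one cell, and let $\chi\in\{0,1\}$ indicate that one of its coins $2,\dots,J$ is heads. Its total change $\sigma$ is uniform and independent of all its coins.

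If its first coin is heads, then $v=J\sigma$. Otherwise it takes part in at least two moves, and $v=J\chi\zeta$, where $\zeta$ is its last sign. In the latter case, given the coins, $\zeta$ is uniform and independent of $\sigma$, because the first sign is uniform.

Thus, given $(\sigma,\chi)$, the value $v$ is a uniform entry of the following list of length $M=3J$:
$$J\sigma\ \text{ three times},\qquad\text{each of }-J\chi,\ 0,\ J\chi\ \text{ exactly }J-1\text{ times}.$$
The mean of this list is $\sigma$.

For each cell, choose an index $\omega\in\mathbb Z_M$ uniformly among the entries of its list that equal $v$. The vector $\omega$ is then uniform on $\mathbb Z_M^{I'}$ and independent of the vectors $(\sigma,\chi)$.

We couple $M$ excursions as follows. Draw $(\sigma,\chi,\omega)$. For each $\beta\in\mathbb Z_M$, draw $(v_\beta,W_\beta)$ from the conditional law of $(v,W'')$ given $(\sigma,\chi,\omega+\beta)$, where $\beta$ is added in every coordinate. For each fixed $\beta$, the triple $(\sigma,v_\beta,W_\beta)$ has the law of the outcome of an excursion. As $\beta$ varies, every cell runs through its whole list, so
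$$\frac1M\sum_\beta v_\beta=\sigma.\tag{10}$$

*Step 3: Combining the sub-blocks.* Let $I$ lie in a block of level $s+1$, and let $I_1,\dots,I_k$ be its intersections with the $k$ sub-blocks. For $j=1,\dots,k$ in turn, run the coupled excursions on $I_j$ from the labeling $Y+\sigma_1+\dots+\sigma_{j-1}$. Call the outcome $\sigma_j$ and $(v_{j\beta},W_{j\beta})_\beta$. Define the new move by
$$\sigma=\sum_j\sigma_j,\qquad W'=\sum_{j,\beta}W_{j\beta}.$$
Then $\sigma$ is uniform, $Y+\sigma\in W'$, and $|W'|\le kMJQ_s=Q_{s+1}$. The construction does not use $W$ or $t$.

Fix any $(\beta_1,\dots,\beta_k)\in\mathbb Z_M^k$. Apply (9) successively to the triples $(\sigma_j,v_{j\beta_j},W_{j\beta_j})$. Then add all the remaining records, using monotonicity. This gives
$$\mathbb E\,V\Big(W+W';Y+\sigma,\;t+\sum_jv_{j\beta_j}\Big)\ge V(W;Y,t)+2(J/2)^{s+1}|I|-kJb_s.\tag{11}$$
Hence (11) also holds when the $\beta_j$ are uniform and independent of each other and of everything else. The record $W'$ carries no information about these indices, which allows us to average over them.

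*Step 4: Averaging.* Condition on all the coupled excursions and on a placement of $W+W'$. Write $P[t']$ for the distribution with this placement, labeling $Y+\sigma$ and parameters $t'$. It is admissible whenever $t'\in[-4J^2,4J^2]^n$.

Put $\bar t=t+\sigma$ and $\xi_{j\beta}=v_{j\beta}-\sigma_j$. Then $\xi_{j\beta}$ is supported on $I_j$, its entries are at most $J+1$ in absolute value, and $\sum_\beta\xi_{j\beta}=0$ by (10). For independent uniform $U_{j\beta}\in[0,1]$, define
$$t_U=\bar t+\frac{M+1}M\sum_{j,\beta}(2U_{j\beta}-1)\xi_{j\beta}.$$

On sub-block $j$, the distribution $P[t_U]$ is an equal mixture of $M$ components with parameters $\bar t+(M+1)(2U_{j\beta}-1)\xi_{j\beta}$. These parameters equal $t$ outside $I$. On $I$ they are bounded in absolute value by $1+(3J+1)(J+1)\le4J^2$.

Proposition 5.4(2) therefore applies with $r=kM$ and $\mu=k^s/(nM)$. Since $m\le un$ and $\log(2kM)=O(L^2\log J)=O(u)$, it gives
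$$\mathbb E\Psi(P[t_U])\le\Psi(P[\bar t])+C_1uk^s\tag{12}$$
for an absolute constant $C_1$.

Let $\beta_j$ be the index of the largest $U_{j\beta}$. These indices are independent and uniform. Given them, the mean of $2U_{j\beta}-1$ is $(M-1)/(M+1)$ for $\beta=\beta_j$, and $-1/(M+1)$ otherwise. As $\sum_\beta\xi_{j\beta}=0$,
$$\mathbb E[t_U\mid\beta_1,\dots,\beta_k]=\bar t+\sum_j\xi_{j\beta_j}=t+\sum_jv_{j\beta_j}.$$
By Jensen's inequality and (12), the left side of (11), with uniform indices, is at most
$$\mathbb E\,V(W+W';Y+\sigma,t+\sigma)+C_1uk^s.$$
This proves (8) at level $s+1$. ∎

**Completing the proof.** The recursion for $b_s$ and the bound $k\ge J^L$ give
$$b_L=C_1uk^{L-1}\sum_{j=0}^{L-1}J^j\le C_1un.$$
Draw a uniform labeling $Y_0$. Apply a level-$L$ move to all cells, with $W=\{Y_0\}$ and $t=0$, and put $Y_1=Y_0+\sigma$. By (8),
$$\mathbb E\,V(\{Y_0\}+W';Y_1,\sigma)\ge\mathbb E\,V(\{Y_0\};Y_0,0)+2u^2n-C_1un.\tag{13}$$

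The labeling $Y_1$ is uniform and independent of $\sigma$. Mark one copy of $Y_1$ in $W'$, and then draw a uniform placement. Condition only on $Y_1$ and on the coordinate and shift of the marked copy. The resulting random distribution lies in a single set $\mathcal P_h$.

Averaging over the other shifts makes all the other coordinates uniform. Averaging over $\sigma$ then sets the parameters to zero. So the conditional mean is the distribution with record $\{Y_1\}$, labeling $Y_1$ and parameters $0$. Proposition 5.4(1) yields
$$\mathbb E\,V(\{Y_0\}+W';Y_1,\sigma)\le\mathbb E\,V(\{Y_1\};Y_1,0)+O(m\log(2m)).\tag{14}$$

Since $Y_0$ and $Y_1$ have the same law, (13), (14) and $m\le un$ imply
$$2u\le C_1+O(\log(2un))=O(L^2\log J).$$
But $u=(J/2)^{L/2}$, so $u/(L^2\log J)\to\infty$ as $J\to\infty$, uniformly in $L\ge1$. This is a contradiction for $J\ge J_0$. Hence $m>un\ge(J/2)^{L/2}/(9\epsilon)$. ∎
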